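\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\im}{\operatorname{Im}}

\title{Nearly Square-root Regret in Any State Dimension for\\
Partially Observed Continuous-time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

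\begin{abstract}
We study episodic reinforcement learning for an unknown nonlinear system in continuous time. The system has finitely many actions, a fixed number of white noise channels, and a possibly hidden state of arbitrary dimension. The noise is additive and may be absent, degenerate or controlled. The coefficients are smooth in a Gevrey sense; a spectral Barron bound with any stretched exponential weight suffices. We prove that the regret over $N$ episodes, against all history-dependent policies, can be made at most $N^{1/2+O(1/\ln\ln N)}$, uniformly in the state dimension and the time step. This needs no observability, ellipticity, coverage or realizability, and it holds even if the system changes between episodes. With three or more actions we prove a matching lower bound $N^{1/2+\Omega(1/\ln\ln N)}$. The main step is a structure theorem: there are $\varepsilon^{-o(1)}$ test policies, the same for all systems, whose values linearly determine the value of every policy up to $\varepsilon$. Under a Barron bound of any finite order, by contrast, the regret can be $N/\operatorname{polylog}N$. We also obtain an \emph{a priori} estimate of order $N^{-1/2+o(1)}$ for the performance of residual network policies.
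\end{abstract}

\textbf{Keywords:} \emph{A priori} Estimates, Continuous-time Reinforcement Learning, Partial Observation, Minimax Regret, Curse of Dimensionality.

\section{Introduction}

Many systems to which reinforcement learning is applied evolve in continuous time. They have a large number $d$ of state variables, are seen through a few noisy sensors, and receive a new action after every short time step $\Delta t$. The basic statistical question is how many episodes are needed to find a nearly optimal policy, and whether this number must grow with $d$ or with $1/\Delta t$. Yin, Zhou, Wen and Luo~\cite{yin} approached it through the Bellman optimal loss of residual networks. For deterministic dynamics, a Barron reward and uniformly distributed data, they bounded this loss without the curse of dimensionality. They left open stochastic environments, the sampling mechanism and distribution shift.

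Three gaps separate the known results from an answer. First, a bound on the Bellman loss under a fixed distribution is not a guarantee for a policy. Moreover, the bound of~\cite{yin} contains the term $(\Delta t)^2/(1-\gamma)^2$, which does not vanish when the discount factor has its continuous-time scaling $\gamma=e^{-c\Delta t}$. Second, existing guarantees for policies or value functions rely on a parametric model, a known class of small complexity, or ellipticity together with good value classes. For nonlinear systems they also assume an observed state. Third, it is not known what regularity of the system would remove the curse by itself.

In this work we show that smoothness is enough. Up to a small error, the family of \emph{all} smooth systems with a given number of actions and noise channels is a single linear bandit of dimension $N^{o(1)}$. The learner estimates no state, vector field or value function. It only estimates the values of a short list of test policies.

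\subsection{Contribution}

\textbf{1) Universal Test Policies:} We construct $\varepsilon^{-O(1/\ln\ln(1/\varepsilon))}$ policies whose values determine the value of every history-dependent policy up to $\varepsilon$. The formula is linear and does not depend on the system (Theorem~\ref{thm:tests}). \textbf{2) Minimax Regret:} We deduce the regret bound $N^{1/2+O(1/\ln\ln N)}$, uniformly in $d$ and $\Delta t$, and show that the correction to the exponent $1/2$ has the right order (Theorems~\ref{thm:main} and~\ref{thm:lower}). For residual networks we obtain an estimate of policy performance from data whose distribution is independent of the network (Corollary~\ref{cor:resnet}). \textbf{3) The Role of Barron Regularity:} Every stretched exponential Barron weight gives the rate above, whereas no polynomial weight gives regret $N^{1-c}$ with $c>0$ (Theorem~\ref{thm:lower}).

\subsection{Related works}

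In continuous time, Basei \emph{et al.}~\cite{basei} obtain logarithmic regret for linear-quadratic problems. Treven \emph{et al.}~\cite{treven} treat nonlinear differential equations with kernel models, as Kakade \emph{et al.}~\cite{kakade} do in discrete time. These bounds involve an information gain, whose standard estimate for the Gaussian kernel is $O((\ln N)^{d+1})$~\cite{srinivas}. This is smaller than our factor for fixed $d$, but it is not uniform in $d$. Zhao \emph{et al.}~\cite{zhao} assume a bounded eluder dimension. Mou~\cite{mou} proves oracle inequalities for uniformly elliptic diffusions in terms of given value and advantage classes. Yao \emph{et al.}~\cite{yao} bound the suboptimality of a policy learned with linear features, also under uniform ellipticity. All these works observe the state.

In discrete time, partial observation, agnostic policy search and changing transitions each lead to lower bounds exponential in the number of steps~\cite{kal,kls,tian}. Positive results for partial observation typically assume revealing observations and depend on the number of hidden states~\cite{liu}. Our tests resemble the core tests of predictive state representations~\cite{psr}. Core tests, however, depend on the system and can be as numerous as its states. We know of no earlier polynomial rate for general smooth systems that is uniform in both $d$ and $\Delta t$.

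Our proof uses several known ideas. The reference measure is that of Zakai~\cite{zakai}, and Lototsky \emph{et al.}~\cite{lmr} use it to separate observations from parameters in filtering. Expansions in iterated integrals go back to Chen and Fliess~\cite{fliess}, and we use their tree-indexed form~\cite{gubinelli}. They have been applied to learning input-output maps~\cite{hanson} and to control~\cite{kalsi}. Such a series converges in general only for short times when the coefficients are analytic, and may diverge at all times under our assumption. To overcome this we combine greedy partitions~\cite{cll}, anchored decompositions~\cite{kuo} and holomorphic parameter dependence~\cite{cds} with a rounding of the iterated integrals. The passage from linear structure to learning uses barycentric spanners~\cite{ak}, exponential weights~\cite{dhk} and an estimator like that of~\cite{slate}. The testing argument in the lower bounds follows~\cite{auer}.

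\section{Preliminaries}

\subsection{Continuous-time reinforcement learning and discretization}

Fix a finite action set $A$, a number $k\ge1$ of noise channels and a time step $\Delta t=1/H$ with $H\in\mathbb N$. Episodes have length one; other horizons are obtained by rescaling time. A \textbf{system} $\cM$ has a state in $\R^d$, equipped with any norm $\|\cdot\|$, and an output in $\R^k$:
\begin{equation}\label{eq:model}
dX_t=f_{a_t}(X_t)\,dt+\sigma_{a_t}\,dW_t,\qquad dY_t=h_{a_t}(X_t)\,dt+dW_t,\qquad Y_0=0 .
\end{equation}
Here $W$ is a $k$-dimensional Brownian motion, $X_0$ is independent of $W$ and has an arbitrary law, and $\sigma_a$ is a $d\times k$ matrix with columns $\sigma_a^j$. The system also has reward functions $r_a:\R^d\to[-1,1]$.

A \textbf{policy} $\pi$ chooses an action at each time $j\Delta t$ and holds it for one step. The choice is a measurable function of $(Y_t)_{t\le j\Delta t}$ and an independent random seed. Its \textbf{value} is
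\[
J_{\cM}(\pi)=\E\int_0^1 r_{a_t}(X_t)\,dt .
\]
We fix an arbitrary nonempty set $\cP$ of policies, which describes what the controller may use. For example, $\cP$ may consist of \emph{all} policies that read only certain coordinates of $Y$ at the grid times. The other coordinates of $W$ are then hidden disturbances. If $\sigma=0$ and $X_0$ is fixed, the system is deterministic. In that case the best element of $\cP=A^H$, the set of action sequences, is as good as the best state feedback.

In episode $n=1,\dots,N$ the learner runs a policy $\hat\pi_n\in\cP$ on an unknown system $\cM_n$. It receives one number $R_n\in[-1,1]$ whose conditional mean, given the past and $\hat\pi_n$, is $J_{\cM_n}(\hat\pi_n)$. The systems are fixed in advance and may all be different. The \textbf{regret} is
\[
\Reg_N=\sup_{\pi\in\cP}\sum_{n=1}^N J_{\cM_n}(\pi)-\E\sum_{n=1}^N J_{\cM_n}(\hat\pi_n).
\]

\subsection{Barron space and Gevrey class}

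If $\varphi(x)=\int e^{\mathrm i\xi\cdot x}\mu(d\xi)$ on $\R^d$, the \textbf{spectral Barron norm} of $\varphi$ with weight $w$ is $\int w(\|\xi\|_1)\,|\mu|(d\xi)$~\cite{barron}. The weight $(1+t)^\alpha$ gives the norm of order $\alpha$. On a cube, the norm of order two controls the Barron norm defined through ReLU networks~\cite{kb}.

We use a class that is defined for any norm on $\R^d$. Extend the norm to $\C^d$ by $\|x+\mathrm iy\|=\sup_t\|x\cos t-y\sin t\|$. This is a complex norm, and it dominates $\|y\|$.

\begin{defi}[Gevrey class]\label{def:gevrey}
Let $\theta\in(0,1]$ and $L\ge1$. A map $\varphi$ from $\R^d$ to $\R$ or $\R^d$ belongs to $\mathcal G(\theta,L)$ if $\varphi=\sum_{\nu\ge1}\varphi_\nu$, where $\varphi_\nu$ is real on $\R^d$, holomorphic on $\{x\in\C^d:\|\im x\|<1/(L\nu)\}$, and bounded there in norm by $Le^{-\nu^\theta}$.
\end{defi}

\begin{remark}\label{rem:examples}
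Take the maximum norm on $\R^d$. If each coordinate of $\varphi$ has spectral Barron norm at most $B\ge1$ for the weight $\exp(t^\theta)$, then $\varphi\in\mathcal G(\theta,e^2B)$. Indeed, let $\varphi_\nu$ collect the frequencies with $\nu-1\le\|\xi\|_1<\nu$. For $\theta<1$ this includes compactly supported bumps, so analyticity is not required. A single term $\varphi_1$ already covers $\tanh$ networks of fixed depth and any width whose weight matrices have bounded absolute row sums. In these examples $L$ does not depend on $d$, and all $d$ coordinates of the state may move at unit speed.
\end{remark}

\subsection{Residual network and Rademacher complexity}\label{sec:resnet}

As in~\cite{yin}, a residual network maps an input $x$ to $u^{\top}g^{[\mathsf L]}$, where $g^{[0]}=Vx$ and $g^{[l]}=g^{[l-1]}+U^{[l]}\operatorname{ReLU}(W^{[l]}g^{[l-1]})$ for $1\le l\le\mathsf L$. We use one network for each action. We write $\Theta$ for the collection of their $\mathsf p\ge2$ parameters, on which no bound is imposed. Given a \textbf{context} $c\in\R^{d'}$, let $\pi_\Theta(c)\in A^H$ play at step $j$ the first action whose network has the largest output at $(1,j\Delta t,c)$.

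Thresholded ReLU networks with $O(\mathsf p)$ parameters and $O(\mathsf L)$ layers have VC dimension $O(\mathsf{pL}\ln\mathsf p)$~\cite{bhlm}. Apply Sauer's lemma to the comparisons between pairs of actions. It shows that the maps $\pi_\Theta$ have at most $e^{C\mathsf v}$ restrictions to any $N$ contexts, where $C$ is an absolute constant and
\[
\mathsf v=|A|^2\,\mathsf{pL}\,\ln\mathsf p\,\ln(NH+1).
\]
We also use the Rademacher bound combined with Massart's lemma~\cite[Ch.~26]{ssbd}. Suppose that a class of functions is bounded by $B$ and has at most $\Gamma$ restrictions to any $N$ points. Then, with probability at least $1-\delta$, all means over $N$ i.i.d.\ samples are within
\begin{equation}\label{eq:rad}
2B\sqrt{2\ln(2\Gamma)/N}+B\sqrt{2\ln(1/\delta)/N}
\end{equation}
of their expectations.

\subsection{The value under a reference measure}

Suppose that $X_0=x$ is fixed and $h$ is bounded. By Girsanov's theorem there is an equivalent measure $\Q$ under which $Y$ is a Brownian motion independent of the seed. Define the \textbf{signal} $Z=(Z^e)_{e\in E}$, where $E=A\times\{0,\dots,k\}$, by
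\[
Z^{a,0}_t=\int_0^t\one\{a_u=a\}\,du,\qquad Z^{a,j}_t=\int_0^t\one\{a_u=a\}\,dY^j_u\quad(1\le j\le k).
\]
With $b_a=f_a-\sigma_ah_a$ we have $J_{\cM}(\pi)=\E_\Q\Phi$, where
\begin{align}
X_t&=x+\sum_a\int_0^tb_a(X_u)\,dZ^{a,0}_u+\sum_{a,\,j\ge1}\sigma_a^jZ^{a,j}_t,\label{eq:X}\\
\Phi&=\Big(\sum_a\int_0^1r_a(X_t)\,dZ_t^{a,0}\Big)
\exp\sum_{a,\,j\ge1}\Big(\int_0^1h_a^j(X_t)\,dZ_t^{a,j}-\frac12\int_0^1h^j_a(X_t)^2\,dZ_t^{a,0}\Big).\label{eq:Phi}
\end{align}
The law of $Z$ under $\Q$ depends only on the policy, and the functional $Z\mapsto\Phi$ depends only on the system.

For $j\ge1$, $Z^{a,j}$ is a continuous martingale whose bracket grows at rate at most one. The exponential martingale inequality therefore gives, for every stopping time $\tau$ and all $0<\delta<\beta$,
\begin{equation}\label{eq:mart}
\Q\Big(\max_{e\in E}\ \sup_{\tau\le t\le(\tau+\delta)\wedge1}|Z^e_t-Z^e_\tau|\ge\beta\ \Big|\ \mathcal F_\tau\Big)\le2|E|\,e^{-\beta^2/(2\delta)} .
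\end{equation}

\section{Main results}

\subsection{Main theorem}

\begin{assum}[smooth coefficients]\label{ass}
For all $a$ and $j$, the maps $f_a$, $h_a^j$ and $r_a$ belong to $\mathcal G(\theta,L)$, and $\|\sigma_a^j\|\le L$.
\end{assum}

Put $\kappa=\ln\big(4|A|(k+1)\big)$. The thresholds $N_0$ and $\varepsilon_0$ below depend only on $\theta$, $L$, $|A|$ and $k$. They do not depend on $d$, the norm, the law of $X_0$, $\Delta t$ or $\cP$.

\begin{thm}[\emph{a priori} regret bound]\label{thm:main}
For every $N\ge N_0$ and every $\cP$ there is an algorithm such that, for all systems $\cM_1,\dots,\cM_N$ satisfying Assumption~\ref{ass},
\[
\Reg_N\le N^{\frac12+\frac{163\,\kappa}{\ln\ln N}} .
\]
\end{thm}

The theorem rests on the following structural fact.

\begin{thm}[universal test policies]\label{thm:tests}
For every $0<\varepsilon\le\varepsilon_0$ and every $\cP$ there are policies $\pi_1,\dots,\pi_m\in\cP$, with
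\[
m\le(1/\varepsilon)^{\frac{81\,\kappa}{\ln\ln(1/\varepsilon)}},
\]
and a map $\lambda:\cP\to[-2,2]^m$ sending $\pi_i$ to the $i$-th unit vector, such that
\begin{equation}\label{eq:tests}
\Big|J_{\cM}(\pi)-\sum_{i=1}^m\lambda_i(\pi)J_{\cM}(\pi_i)\Big|\le\varepsilon
\end{equation}
for every $\pi\in\cP$ and every system $\cM$ satisfying Assumption~\ref{ass}.
\end{thm}

\begin{remark}
On a fixed system, run each test $\lceil8m^2\varepsilon^{-2}\ln(2m/\delta)\rceil$ times. By Hoeffding's inequality and~\eqref{eq:tests}, this estimates the values of all policies to within $2\varepsilon$ with probability at least $1-\delta$. The design is chosen in advance and uses $\varepsilon^{-2-o(1)}\ln(2/\delta)$ episodes, so no coverage assumption is needed. For a deterministic system with exact payoffs and $\cP=A^H$, already $m=\varepsilon^{-o(1)}$ episodes suffice.
\end{remark}

\begin{thm}[lower bounds]\label{thm:lower}
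Let $\cP\supseteq A^H$ and $H\ge(\ln N)^2$. In each case below, for all sufficiently large $N$, every algorithm has the stated regret on some deterministic system $\cM_1=\dots=\cM_N$ with payoffs in $\{-1,1\}$. This holds even if the algorithm knows the dynamics and sees the state.
\begin{enumerate}
\item[(i)] If $|A|\ge3$, the system can be chosen to satisfy Assumption~\ref{ass} with $L=5$ and any $\theta$, and
\[
\Reg_N\ge N^{\frac12+\frac{\ln(|A|/e)}{7\ln\ln N}} .
\]
\item[(ii)] If $|A|=2$ and $\alpha\ge1$, the system can be chosen so that $r_a$ and each coordinate of $f_a$ have spectral Barron norm of order $\alpha$ at most $C_\alpha$, and
\[
\Reg_N\ge c_\alpha N/(\ln N)^{\alpha(\alpha+2)} .
\]
Here $C_\alpha,c_\alpha>0$ depend only on $\alpha$.
\end{enumerate}
\end{thm}

\begin{remark}
For $|A|\ge3$ and $L\ge5$, the minimax regret over all dimensions and time steps is thus $N^{1/2+\Theta(1/\ln\ln N)}$. In particular, $\sqrt N\operatorname{polylog}N$ is impossible. The systems in (ii) have a Lipschitz semi-group as transition function and, for $\alpha\ge2$, a Barron reward. So regularity of the kind assumed in~\cite{yin} does not give a polynomial rate for episodic policy learning.
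\end{remark}

Finally, suppose that each episode reveals a context. The pairs $(c_n,\cM_n)$ are i.i.d., and each $\cM_n$ satisfies Assumption~\ref{ass}. The main example is a deterministic system with a random, observed initial state $c_n=X_0$. There every state feedback amounts to a map from initial states to action sequences. Let $\mathcal J(\Theta)=\E\,J_{\cM_1}(\pi_\Theta(c_1))$. Apply Theorem~\ref{thm:tests} with $\cP=A^H$ and $\varepsilon=1/N$. In episode $n$ run $\pi_{I_n}$, where $I_n$ is an independent uniform index. We assume that the triples $(c_n,I_n,R_n)$ are i.i.d.\ with $\E[R_n\mid c_n,\cM_n,I_n]=J_{\cM_n}(\pi_{I_n})$, and we set
\[
\widehat{\mathcal J}(\Theta)=\frac mN\sum_{n=1}^N\lambda_{I_n}\big(\pi_\Theta(c_n)\big)R_n .
\]

\begin{coro}[\emph{a priori} estimate for residual networks]\label{cor:resnet}
Let $N\ge N_0$ and let $\hat\Theta$ maximize $\widehat{\mathcal J}$. With probability at least $1-\delta$,
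\[
\sup_\Theta\mathcal J(\Theta)-\mathcal J(\hat\Theta)\le N^{\frac{82\,\kappa}{\ln\ln N}}\sqrt{\frac{\mathsf v+\ln(1/\delta)}N}.
\]
\end{coro}

\subsection{Proof sketch}

We show that all functions $J_{\cM}:\cP\to\R$ lie close to one linear space of small dimension. Theorem~\ref{thm:tests} then follows by linear algebra, and Theorem~\ref{thm:main} by a linear bandit argument. Since~\eqref{eq:tests} is preserved by averaging over $X_0$, we may fix $X_0=x$.

Put $\ell=\ln(1/\varepsilon)$ and
\begin{equation}\label{eq:par}
K=\ell^{1/10},\qquad\Omega=(4\ell)^{1/\theta},\qquad G=\lceil\ell^2K^2\Omega^2\rceil,\qquad s=\lceil16\,\ell^{1-\theta/10}\rceil .
\end{equation}
In the proofs of the upper bounds, $C$ and $c$ are positive constants depending only on $\theta,L,|A|,k$, and $\ell$ is large in terms of these. Note that $K$, $\Omega$ and $G$ are bounded by fixed powers of $\ell$.

For a coefficient $\varphi\in\{b_a,h_a^j,r_a\}$ let $\varphi^{(\omega)}=\sum_{\nu\le\omega}\varphi_\nu$. For $b_a$ we use the decomposition inherited from $f_a$ and $h_a$. Divide $[0,1]$ into $G$ equal \textbf{slots}, which are unrelated to $\Delta t$. For a set $S$ of slots, let $J^S(\pi)$ be the value of $\E_\Q\Phi$ when \eqref{eq:X}--\eqref{eq:Phi} use the coefficients $\varphi^{(\Omega)}$ during the slots in $S$ and $\varphi^{(K)}$ during all others.

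The first step shows that high frequencies need to be present in only a few slots at a time.

\begin{prop}[sparse high frequencies]\label{prop:sparse}
There are real numbers $\alpha_S$, $|S|\le s$, with $\sum_S|\alpha_S|\le e^{\ell}$, such that for every system satisfying Assumption~\ref{ass} with fixed initial state,
\[
\sup_{\pi\in\cP}\Big|J_{\cM}(\pi)-\sum_{|S|\le s}\alpha_SJ^S(\pi)\Big|\le Ce^{-2\ell}.
\]
\end{prop}

In the second step we fix $S$ and merge the slots into random cells. On each cell the signal moves much less than the shortest wavelength in use. With overwhelming probability there are only $O(s)$ cells, so we can afford to record rounded values of all low-degree iterated integrals on every cell. This record determines a reference trajectory.

We then join the reference trajectory ($z=0$) to the true one ($z=1$) by a deformation that is holomorphic for $|z|<2\sqrt K$. Its Taylor series can be cut at order $O(\ell/\ln\ell)$. Given the record, a coefficient of order $q$ is a combination of products of iterated integrals of total degree at most $q$. There are few such products, and the system enters only through their coefficients. This is why $d$ plays no role.

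\begin{prop}[approximation by a universal space]\label{prop:space}
For each $S$ with $|S|\le s$ there is a linear space $V_S$ of bounded real functions on $\cP$, with
\[
\ln\dim V_S\le(80\kappa+o(1))\,\ell/\ln\ell ,
\]
such that for every system satisfying Assumption~\ref{ass} with fixed initial state, $J^S$ is within $e^{-3\ell}$ of $V_S$ in the supremum norm. The term $o(1)$ depends only on $\ell,\theta,|A|,k$.
\end{prop}

\section{Proof of Theorems}

\subsection{Lemmas for complex coefficients}

For $\omega\ge1$ let $\T_\omega=\{x\in\C^d:\|\im x\|<1/(2L\omega)\}$. This set is convex.

\begin{lem}[partial sums]\label{lem:sums}
Let $\varphi\in\{b_a,h_a^j,r_a\}$ and $1\le\omega\le\omega'$. For every $q\ge0$, the $q$-th Fr\'echet derivative of $\varphi^{(\omega)}$ is bounded on $\T_\omega$ by a constant depending only on $q,\theta,L,k$. Moreover, $\varphi^{(\omega')}-\varphi^{(\omega)}$ is bounded by $Ce^{-\omega^\theta/2}$ on $\T_{\omega'}$, and so is $\varphi-\varphi^{(\omega)}$ on $\R^d$.
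\end{lem}
\begin{proof}
If $\nu\le\omega$, the ball of radius $1/(2L\nu)$ around a point of $\T_\omega$ lies in the domain of $\varphi_\nu$. Cauchy's estimate bounds the $q$-th derivative of $\varphi_\nu$ at that point by $C(2Lq\nu)^qe^{-\nu^\theta}$, which is summable in $\nu$. The other claims follow from $\sum_{\nu>\omega}e^{-\nu^\theta}\le Ce^{-\omega^\theta/2}$.
\end{proof}

\begin{lem}[complex stochastic exponential]\label{lem:exp}
Let $g^\zeta_t$ be a progressively measurable $\C^k$-valued process with Euclidean norm at most $B$. Suppose that it is pathwise holomorphic in $\zeta$ on an open polydisc centered at $0$. Then $\int_0^1g^\zeta\cdot dY$ has an almost surely holomorphic version, whose Taylor series is obtained by termwise integration. Moreover,
\[
\mathcal E(g^\zeta)=\exp\Big(\int_0^1g^\zeta\cdot dY-\frac12\int_0^1g^\zeta\cdot g^\zeta\,dt\Big)
\quad\text{satisfies}\quad\E_\Q|\mathcal E(g^\zeta)|^2\le e^{B^2}.
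\]
Here the dot denotes the bilinear product.
\end{lem}
\begin{proof}
By Cauchy's estimate and the It\^o isometry, the termwise integrated series converges absolutely in $L^2(\Q)$ on each smaller polydisc. Hence it converges almost surely and locally uniformly. For the last claim, $|\mathcal E(g)|^2=\mathcal E(2\operatorname{Re}g)\exp\int_0^1|g|^2dt$, and $\mathcal E(2\operatorname{Re}g)$ has mean one.
\end{proof}

\subsection{Approximation error for the value of a policy}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
First replace every coefficient $\varphi$ by $\varphi^{(\Omega)}$. By Lemma~\ref{lem:sums} this changes it by at most $Ce^{-2\ell}$. The last term of~\eqref{eq:X} is unchanged, so by Gronwall's inequality the path $X$ changes by at most $Ce^{-2\ell}$. The same is then true of the integrands in~\eqref{eq:Phi}. The two exponentials are probability densities with relative entropy at most $Ce^{-4\ell}$. By Pinsker's inequality, the value changes by at most $Ce^{-2\ell}$.

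Next let $\Lambda=\exp(K^\theta/4)$. For $\zeta\in\C^G$ with $\max_i|\zeta_i|<\Lambda$, use during slot $i$ the coefficients
\[
\varphi^{(K)}+\zeta_i\big(\varphi^{(\Omega)}-\varphi^{(K)}\big).
\]
On $\T_\Omega$ the second summand is bounded by $C/\Lambda$, and the first is bounded and Lipschitz with constant $C$. So, as long as the solution of~\eqref{eq:X} stays in $\T_\Omega$, it is within $C/\Lambda$ of the real solution for $\zeta=0$. Since $C/\Lambda<1/(4L\Omega)$, it never leaves $\T_\Omega$, and it is holomorphic in $\zeta$. By Lemma~\ref{lem:exp}, the resulting expectation $J(\pi;\zeta)$ is holomorphic in $\zeta$ and bounded by $C$. At the indicator vector of $S$ it equals $J^S(\pi)$.

Let $\delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}J^{S'}(\pi)$, so that $J^{\{1,\dots,G\}}(\pi)=\sum_S\delta_S$. The number $\delta_S$ is the integral over $[0,1]^S$ of $\big(\prod_{i\in S}\partial_{\zeta_i}\big)J(\pi;\zeta)$, the other variables being zero. Cauchy's estimate gives $|\delta_S|\le C(\Lambda-1)^{-|S|}$. Since $G/(\Lambda-1)\le\exp(-K^\theta/8)$,
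\[
\sum_{|S|>s}|\delta_S|\le C\sum_{q>s}\Big(\frac G{\Lambda-1}\Big)^q\le Ce^{-sK^\theta/8}\le Ce^{-2\ell}.
\]
Expanding the remaining $\delta_S$ defines the numbers $\alpha_S$. They satisfy $\sum_S|\alpha_S|\le(2G+1)^s\le e^\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
All probabilities and $L^2$ norms refer to $\Q$. The \emph{oscillation} of $Z$ on $[t,t']$ is $\max_e\sup_{t\le u\le t'}|Z^e_u-Z^e_t|$.

\textbf{Step 1: cells.} Stop all coordinates of $Z$ at the first time when the oscillation since the beginning of the current slot reaches $1/(K\Omega)$. By~\eqref{eq:mart} and~\eqref{eq:par}, this happens with probability at most $2G|E|e^{-\ell^2/2}$. By Lemma~\ref{lem:exp}, $\|\Phi\|_2\le C$ both with and without stopping. Hence stopping changes $J^S$ by at most $e^{-4\ell}$. From now on $Z$ denotes the stopped signal, and $X$ and $\Phi$ are computed from it. It still satisfies~\eqref{eq:mart}.

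Define stopping times $0=\tau_0<\tau_1<\cdots$, ending at $1$, as follows. If the slot beginning at $\tau_i$ belongs to $S$, let $\tau_{i+1}$ be its end and put $\omega_i=\Omega$. Otherwise put $\omega_i=K$, and let $\tau_{i+1}$ be the first slot boundary $t>\tau_i$ at which one of the following holds: $t=1$, a slot of $S$ begins, or the oscillation on $[\tau_i,t]$ is at least $K^{-2}$. We call $[\tau_i,\tau_{i+1}]$ the $i$-th \textbf{cell}. On this cell the coefficients are $\varphi^{(\omega_i)}$, and
\begin{equation}\label{eq:osc}
\text{the oscillation of $Z$ is at most }2/(K\omega_i).
\end{equation}

There are always at most $G$ cells. All but $2s+1$ of them end by the oscillation rule. Call such a cell \emph{fast} if its length is at most $\ell^{-3/4}$. At most $\ell^{3/4}$ of them are not fast. By~\eqref{eq:mart}, given $\mathcal F_{\tau_i}$, cell $i$ is fast with probability at most $2|E|\exp(-\ell^{7/20}/2)$. Take a union bound over the indices and condition successively. The probability of $\ell^{3/4}$ or more fast cells is then at most $\big(2G|E|\exp(-\ell^{7/20}/2)\big)^{\ell^{3/4}}$. So with $M=\lceil2s+1+2\ell^{3/4}\rceil$,
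\begin{equation}\label{eq:cells}
\Q(\text{there are more than $M$ cells})\le\exp(-\ell^{11/10}/4).
\end{equation}

\textbf{Step 2: expansion on one cell.} On cell $i$ we define processes called \textbf{terms}. The constant $1$ is a term of degree $0$. A product of terms is a term, and the degrees add. If $F$ is a term of degree $|F|$ and $e\in E$, then the It\^o integral $\int_{\tau_i}^tF\,dZ^e$ is a term of degree $|F|+1$. Terms of degree $q$ are indexed by rooted forests with $q$ vertices labelled by $E$. Their number is therefore at most $(4|E|)^q=e^{\kappa q}$. By the Burkholder--Davis--Gundy inequality, every moment of a term is bounded uniformly in the policy.

A term is \textbf{elementary} if the martingales $Z^{a,j}$, $j\ge1$, are used only to integrate the constant $1$. By~\eqref{eq:osc}, elementary terms are bounded by $1$.

For $y\in\T_{2\omega_i}$ and $z\in\C$, run the system on cell $i$ at speed $z$:
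\begin{equation}\label{eq:local}
U_t(z,y)=y+z\sum_a\int_{\tau_i}^tb_a^{(\omega_i)}\big(U_u(z,y)\big)\,dZ_u^{a,0}+z\sum_{a,\,j\ge1}\sigma_a^j\big(Z^{a,j}_t-Z^{a,j}_{\tau_i}\big).
\end{equation}
While $U_t\in\T_{\omega_i}$, \eqref{eq:osc} gives $\|U_t-y\|\le C|z|/(K\omega_i)$. Hence for $|z|\le cK$ the solution exists on the whole cell and satisfies $\|U_t-y\|<1/(4L\omega_i)$. It stays in $\T_{\omega_i}$ and is holomorphic in $(z,y)$. Comparing powers of $z$ in~\eqref{eq:local} gives, by induction on $q$,
\begin{equation}\label{eq:series}
U_t(z,y)=y+\sum_{q\ge1}z^q\sum_{|F|=q}c_F(y)F(t),
\qquad\Big\|\sum_{|F|=q}c_F(y)F(t)\Big\|\le(cK)^{-q},
\end{equation}
where $F$ runs over elementary terms. The inequality is Cauchy's estimate.

Each $c_F$ is a finite sum of compositions of derivatives of the $b_a^{(\omega_i)}$ with the vectors $b_a^{(\omega_i)}$ and $\sigma_a^j$. The form of this sum depends only on $F$. So $c_F$ is holomorphic and depends only on the system and on $\omega_i$. By Lemma~\ref{lem:sums} it is bounded in terms of $|F|,\theta,L,|A|,k$. Substituting~\eqref{eq:series} into a holomorphic function $\psi$ on $\T_{\omega_i}$ gives an expansion of the same kind,
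\begin{equation}\label{eq:psi}
\psi\big(U_t(z,y)\big)=\sum_{q\ge0}z^q\sum_{|F|=q}c^\psi_F(y)F(t).
\end{equation}

\textbf{Step 3: rounding and deformation.} Let $p$ and $P$ be integers to be chosen. For a term $F$ on cell $i$ write $F_i=F(\tau_{i+1})$. If $F$ is elementary and $1\le|F|\le p$, let $\bar F_i$ be $F_i$ rounded towards zero to a multiple of $\ell^{-P}$. Define
\begin{equation}\label{eq:Psi}
\Psi_i(z,y)=y+\sum_{1\le|F|\le p}c_F(y)\Big[\bar F_i+z^{|F|}(F_i-\bar F_i)\Big]+\sum_{q>p}z^q\sum_{|F|=q}c_F(y)F_i .
\end{equation}
Then $\Psi_i(1,y)=U_{\tau_{i+1}}(1,y)$ is the true transition over the cell, while $\Psi_i(0,y)$ involves only rounded values.

Put $\rho=\sqrt K$. For $|z|<2\rho$ and $y\in\T_{2\omega_i}$, \eqref{eq:series} gives
\[
\|\Psi_i(z,y)-\Psi_i(1,y)\|\le C_p\big(\rho^p\ell^{-P}+\rho^{-p-1}\big),
\]
where $C_p$ may also depend on $p$. Choose first $p$ and then $P$, depending only on $\theta$, so that the bracket is at most $1/(\ell^2G\Omega)$ for large $\ell$. Then
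\begin{equation}\label{eq:close}
\|\Psi_i(z,y)-\Psi_i(1,y)\|\le1/(\ell G\Omega).
\end{equation}

Define $x_0(z)=x$ and $x_{i+1}(z)=\Psi_i(z,x_i(z))$. The noise in~\eqref{eq:local} is additive, so by Gronwall's inequality $\Psi_i(1,\cdot)$ is Lipschitz on $\T_{2\omega_i}$ with constant $e^{C(\tau_{i+1}-\tau_i)}$. Together with~\eqref{eq:close}, this gives by induction on $i$
\[
\|x_i(z)-X_{\tau_i}\|\le\frac{i\,e^{C\tau_i}}{\ell G\Omega}<\frac1{4L\Omega}.
\]
Since $X_{\tau_i}$ is real, $x_i(z)\in\T_{2\Omega}\subseteq\T_{2\omega_i}$. Thus the recursion is well defined and holomorphic for $|z|<2\rho$, and $x_i(z)$ is $\mathcal F_{\tau_i}$-measurable.

Put $X_t(z)=U_t(z,x_i(z))$ for $\tau_i\le t<\tau_{i+1}$. This process is adapted, and $X_t(1)=X_t$. Define $\Phi(z)$ by formula~\eqref{eq:Phi}, replacing $r_a(X_t)$ and $h_a^j(X_t)$ on cell $i$ by
\[
z\,r_a^{(\omega_i)}(X_t(z))\qquad\text{and}\qquad z\,(h^j_a)^{(\omega_i)}(X_t(z)).
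\]
Then $\Phi(1)=\Phi$. By Lemma~\ref{lem:exp}, $\Phi(z)=\sum_qz^q\Phi_q$ is almost surely holomorphic for $|z|<2\rho$, and $\|\Phi(z)\|_2\le C\rho e^{CK}$ there. Cauchy's formula and Minkowski's inequality give $\|\Phi_q\|_2\le C\rho^{1-q}e^{CK}$. Let $D=\lceil80\,\ell/\ln\ell\rceil$. Since $\rho^{-D}\le e^{-4\ell}$,
\begin{equation}\label{eq:trunc}
\Big\|\Phi-\sum_{q\le D}\Phi_q\Big\|_2\le Ce^{CK-4\ell}.
\end{equation}

\textbf{Step 4: the Taylor coefficients.} The \textbf{code} of a sample path is the list of all $\tau_i$ and all $\bar F_i$. A \textbf{monomial} is a product, over the cells, of the end value of one term on each cell. Its degree is the sum of the degrees of these terms. Codes and monomials are functions of $Z$ and do not involve the system.

Call a random power series in $z$ \emph{admissible} if the following holds. On each event $\{\text{code}=\mathfrak c\}$, its $q$-th coefficient is almost surely a linear combination of monomials of degree at most $q$, with coefficients that depend only on the system, $S$, $q$ and $\mathfrak c$. In particular these coefficients do not depend on the policy, and the constant term is determined by the system and the code. Sums and products of admissible series are admissible. So is the composition of an admissible series with a holomorphic map determined by the system and the code, by Taylor's formula at the constant term.

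By~\eqref{eq:Psi} and induction, each $x_i(z)$ is admissible. Since $x_i(z)$ is $\mathcal F_{\tau_i}$-measurable, \eqref{eq:psi} and termwise integration give, as an identity of power series,
\[
z\int_{\tau_i}^{\tau_{i+1}}\psi(X_t(z))\,dZ^e_t=\sum_{q\ge0}z^{q+1}\sum_{|F|=q}c_F^\psi(x_i(z))\int_{\tau_i}^{\tau_{i+1}}F\,dZ^e .
\]
The last integral is the end value of a term of degree $q+1$, so this series is admissible. Take for $\psi$ the functions $r_a^{(\omega_i)}$, $(h_a^j)^{(\omega_i)}$ and the square of the latter. It follows that $\Phi(z)$ is admissible.

\textbf{Step 5: counting.} Let $V_S$ be spanned by the bounded functions
\[
\pi\longmapsto\E_\Q\big[\one\{\text{code}=\mathfrak c\}\,\mathfrak m\big],
\]
where $\mathfrak c$ is a code with at most $M$ cells and $\mathfrak m$ is a monomial of degree at most $D$. By Step~4, the expectation of $\one\{\text{at most $M$ cells}\}\sum_{q\le D}\Phi_q$ belongs to $V_S$ as a function of $\pi$. By Step~1, \eqref{eq:cells} and~\eqref{eq:trunc}, it differs from $J^S$ by at most
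\[
e^{-4\ell}+C\exp(-\ell^{11/10}/8)+Ce^{CK-4\ell}\le e^{-3\ell}.
\]
Each cell contributes one slot boundary and at most $e^{\kappa(p+1)}$ rounded values to the code. Hence there are at most $\exp(O(M\ln\ell))$ codes with at most $M$ cells. For each code there are at most $(D+1)^Me^{\kappa D}$ monomials. Since $M\ln\ell=o(\ell/\ln\ell)$, the bound on $\dim V_S$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Let $V$ be spanned by the constants and the spaces $V_S$ with $|S|\le s$, and let $m=\dim V$. There are at most $(G+1)^s=\exp(o(\ell/\ln\ell))$ such sets $S$, so $\ln m\le81\kappa\ell/\ln\ell$. By the two propositions, for each system with fixed initial state there is $v\in V$ with $\sup_{\cP}|J_{\cM}-v|\le Ce^{-2\ell}$.

Let $v_1,\dots,v_m$ be a basis of $V$. The supremum of $|\det(v_j(\pi_i))_{i,j}|$ over $\pi_1,\dots,\pi_m\in\cP$ is positive and finite. Choose policies attaining at least half of it. By Cramer's rule, for each $\pi$ there is a unique $\lambda(\pi)$ such that $v(\pi)=\sum_i\lambda_i(\pi)v(\pi_i)$ for all $v\in V$, and $|\lambda_i(\pi)|\le2$. By uniqueness, $\lambda(\pi_i)$ is the $i$-th unit vector.

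The left side of~\eqref{eq:tests} is therefore at most $(1+2m)Ce^{-2\ell}\le\varepsilon$. The policies $\pi_i$ and the map $\lambda$ do not depend on the initial state, so we may integrate over its law.
\end{proof}

\subsection{\emph{A priori} estimates for policy learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:tests} with $\varepsilon=1/N$ and write $J_n=J_{\cM_n}$. Divide $[-2,2]^m$ into cubes of side $1/(mN)$. Let $\cN\subseteq\cP$ contain $\pi_1,\dots,\pi_m$ and, for each cube that meets $\lambda(\cP)$, one policy mapped into it. Then $|\cN|\le m+(4mN)^m$. By~\eqref{eq:tests}, each $\pi\in\cP$ has a representative $\pi'\in\cN$ with $|J_n(\pi)-J_n(\pi')|\le3/N$ for all $n$.

Put $\eta=N^{-1/2}$ and $\gamma=4m^2\eta$, which is at most $1/2$ for large $N$. In episode $n$ let $q_n(\pi)$ be proportional to $\exp(\eta\sum_{n'<n}\hat J_{n'}(\pi))$ on $\cN$. Draw $\hat\pi_n$ from $p_n=(1-\gamma)q_n+\gamma\operatorname{Unif}\{\pi_1,\dots,\pi_m\}$, and set
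\[
\Sigma_n=\sum_{\pi}p_n(\pi)\lambda(\pi)\lambda(\pi)^{\top},\qquad
\hat J_n(\pi)=\lambda(\pi)^{\top}\Sigma_n^{-1}\lambda(\hat\pi_n)R_n .
\]
Since $\Sigma_n\succeq(\gamma/m)I$, we have $|\lambda(\pi)^{\top}\Sigma_n^{-1}\lambda(\pi')|\le4m^2/\gamma=1/\eta$ for all $\pi,\pi'$. Let $\E_n$ denote expectation given the earlier episodes. From~\eqref{eq:tests} and the definition of $\Sigma_n$,
\[
|\E_n\hat J_n(\pi)-J_n(\pi)|\le\varepsilon+\frac\varepsilon\eta\le\frac2{\sqrt N},\qquad
\E_n\sum_\pi q_n(\pi)\hat J_n(\pi)^2\le\sum_\pi q_n(\pi)\lambda(\pi)^{\top}\Sigma_n^{-1}\lambda(\pi)\le2m .
\]
Now use $e^u\le1+u+u^2$ for $|u|\le1$ to bound the growth of the sum of the exponential weights. For every $\pi'\in\cN$ this gives
\[
\sum_n\hat J_n(\pi')-\sum_n\sum_\pi q_n(\pi)\hat J_n(\pi)\le\frac{\ln|\cN|}\eta+\eta\sum_n\sum_\pi q_n(\pi)\hat J_n(\pi)^2 .
\]
Take expectations. Playing $p_n$ instead of $q_n$ costs at most $2\gamma$ per episode. Hence
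\[
\Reg_N\le\sqrt N\,\big(\ln|\cN|+2m+4+8m^2\big)+3 .
\]
The claim follows from $m\le N^{81\kappa/\ln\ln N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resnet}]
The variables $m\lambda_{I_n}(\pi_\Theta(c_n))R_n$ are i.i.d.\ and bounded by $2m$. By~\eqref{eq:tests}, their mean is within $1/N$ of $\mathcal J(\Theta)$. By Section~\ref{sec:resnet}, they form at most $e^{C\mathsf v}$ different vectors as $\Theta$ varies. In particular, $\hat\Theta$ exists. By~\eqref{eq:rad}, with probability at least $1-\delta$,
\[
\sup_\Theta|\widehat{\mathcal J}(\Theta)-\mathcal J(\Theta)|\le Cm\sqrt{(\mathsf v+\ln(1/\delta))/N}.
\]
The suboptimality of $\hat\Theta$ is at most twice this, and $2Cm\le N^{82\kappa/\ln\ln N}$ for large $N$.
\end{proof}

\subsection{Lower bounds}

In both constructions $\sigma=0$, $h=0$ and $X_0=0$, and the norm is the maximum norm. The dynamics are fixed, and only the reward depends on an unknown index $w$ from a finite set. If the action sequence $u\in A^H$ is played, the payoff is a random sign with mean $J_w(u)$.

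\begin{lem}[testing]\label{lem:test}
Let $0<\epsilon\le1/2$ and $Q\ge\max\{4,8N\epsilon^2\}$. Suppose that $J_w\ge0$ and $\max_uJ_w(u)=\epsilon$ for each $w$. Suppose also that, for each $u$, the average of $J_w(u)$ over $w$ is at most $\epsilon/Q$. Then every algorithm has $\Reg_N\ge N\epsilon/2$ for some $w$.
\end{lem}
\begin{proof}
Let $\mathbb P_w$ be the law of the interaction for index $w$, and let $\mathbb P_0$ be its law when all payoffs are fair signs. Let $T_w=\sum_nJ_w(u_n)\in[0,N\epsilon]$, where $u_n$ is the sequence played in episode $n$. The relative entropy of a fair sign with respect to a sign of mean $J\in[0,\epsilon]$ is $-\frac12\ln(1-J^2)\le\epsilon J$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\epsilon\E_0T_w$. By Pinsker's inequality,
\[
\E_wT_w\le\E_0T_w+N\epsilon\sqrt{\epsilon\E_0T_w/2}.
\]
The average of $\E_0T_w$ over $w$ is at most $N\epsilon/Q$. By concavity, the average of $\E_wT_w$ is at most $N\epsilon/Q+N\epsilon\sqrt{N\epsilon^2/(2Q)}\le N\epsilon/2$.
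\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $q=\lfloor\ln N/(3\ln\ln N)\rfloor$. The state has one coordinate $x_v$ for each word $v$ over $A$ with $1\le|v|\le q$, and
\[
\dot x_a=\one\{a_t=a\},\qquad\dot x_{va}=\one\{a_t=a\}\sin x_v .
\]
For $w\in A^q$ let $r_a$ be $c_w$ times the $w$-th coordinate of $f_a$, where $c_w\in(0,1]$ is chosen below. Then $J_w=c_wx_w(1)$. Since $|\sin|\le\cosh1<5/e$ on the strip $|\im x|<1$, Assumption~\ref{ass} holds with $L=5$ and a single term $\varphi_1$.

Let $I_v(t)$ be the volume of the set of $0<t_1<\dots<t_{|v|}<t$ such that $a_{t_i}=v_i$ for all $i$. By induction, $0\le x_v\le I_v\le1/|v|!$. Since $\sin x\ge x(1-x^2/6)$,
\[
x_w(1)\ge I_w(1)\prod_{j\ge1}\Big(1-\frac1{6(j!)^2}\Big)\ge\frac23I_w(1).
\]
Play the letters of $w$ in order, each for $\lfloor H/q\rfloor$ steps. As $H\ge2q^2$, this gives $I_w(1)\ge(1/q-1/H)^q\ge q^{-q}/2$. Hence $\max_ux_w(1)\ge q^{-q}/3$. On the other hand, for every $u$,
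\[
\sum_wx_w(1)\le\sum_wI_w(1)=\frac1{q!}\le e^qq^{-q}.
\]

Put $Q=(|A|/e)^q/3$ and $\epsilon=\sqrt{Q/(8N)}$. We have $q^q\le N^{1/3}$ and $Q=N^{o(1)}$. So $\epsilon\le q^{-q}/3$ and $Q\ge4$ for large $N$. Let $c_w=\epsilon/\max_ux_w(1)$, so that $c_w\le3\epsilon q^q\le1$. The average of $J_w(u)$ over $w$ is then at most $3\epsilon e^q/|A|^q=\epsilon/Q$. Lemma~\ref{lem:test} gives $\Reg_N\ge\sqrt{NQ/32}$, which exceeds the stated bound for large $N$.

(ii) Let $A=\{-1,1\}$ and $q=\lceil\log_2(8N)\rceil$. Fix a smooth function $\chi:\R\to[0,1]$ supported in $(1/4,3/4)$, with integral $c_0>0$. The state is $(x_0,\dots,x_q)$, and
\[
\dot x_0=1,\qquad\dot x_i=a_t\,q^{-\alpha}\chi(2qx_0-i+1)\quad(1\le i\le q).
\]
By scaling, each coordinate of the drift has spectral Barron norm of order $\alpha$ at most $C_\alpha$.

For $t\ge1/2$, the coordinates $x_1,\dots,x_q$ are constant and lie in $[-\beta,\beta]$, where $\beta=c_0q^{-\alpha-1}/2$. The bumps are separated in time by at least $1/(4q)$, which exceeds $\Delta t$ for large $N$. So every point of $\{-\beta,\beta\}^q$ is reached by some action sequence. Let $\xi\le2/\beta$ be the smallest positive number with $\sin(\xi\beta)=1$. For $w\in\{-1,1\}^q$ let
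\[
r_a(x)=q^{-\alpha(\alpha+2)}\chi(2x_0-1)\prod_{i=1}^q\frac{1+w_i\sin(\xi x_i)}2 .
\]
The Fourier measure of the product has total variation one, and its frequencies have $\ell^1$ norm at most $q\xi\le4q^{\alpha+2}/c_0$. So $r_a$ also has norm at most $C_\alpha$.

The value $J_w(u)$ equals $\epsilon=c_0q^{-\alpha(\alpha+2)}/2$ times the product. The product has maximum one, and its sum over $w$ is one. Lemma~\ref{lem:test} applies with $Q=2^q\ge8N$ and gives $\Reg_N\ge N\epsilon/2$.
\end{proof}

\section{Conclusion}

For smooth continuous-time systems with a fixed number of actions and noise channels, neither the state dimension nor the time step obstructs learning. One list of $N^{o(1)}$ tests serves all such systems. The resulting regret $N^{1/2+O(1/\ln\ln N)}$ is optimal in this form for three or more actions, and Barron regularity of finite order does not give any polynomial rate.

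The results have limits. They are statistical: we give no efficient way to compute the tests or the weights. The threshold $N_0$ is very large, and it depends on the horizon through $L$. The number $k$ is fixed, so a system with independent white noise in each of its $d$ coordinates is not covered uniformly in $d$. The volatility may depend on the action but not on the state. Corollary~\ref{cor:resnet} compares with the best network and does not bound the approximation error of the network class. We leave open the exact constant in the exponent and the smoothness classes between finite order and Gevrey.

\end{document}
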